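# Interchangeable Initial Models in Dynamic Epistemic Logic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A game of Dynamic Epistemic Logic (DEL) consists of an epistemic model with a set of initial worlds, and of rules: an action model and a goal in the temporal epistemic logic LTLK. Bisimilar models are normally treated as the same. Yet a team can win from a model and lose from its bisimulation contraction, even when all actions are public.

We determine when two finite initial models are *interchangeable*, meaning that they have the same winner under all rules of a given class. We assume at least one opponent and, for the lower bounds, at least two team members. For public actions, interchangeability is captured by a relation that we call splitting simulation. Deciding it is PSPACE-complete, already between a model and its own contraction. For propositional or arbitrary actions it is homomorphic equivalence, which is NP-complete. On hierarchical models the two notions coincide and are decidable in polynomial time. These results use the standard semantics, in which agents do not know the team's strategy. When they do, connected models with all worlds initial are interchangeable exactly when their canonical reducts are isomorphic.

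## 1 Introduction

| Class of games | Interchangeability | Complexity |
|---|---|---|
| public actions, or public announcements | mutual splitting simulation (Th. 13) | PSPACE-complete (Th. 15) |
| propositional, or arbitrary, actions | homomorphic equivalence (Th. 7) | NP-complete (Th. 8) |
| any of these, on hierarchical models | homomorphic equivalence | in P (Th. 14) |
| any of these, informed semantics, connected models with all worlds initial | isomorphism of reducts | graph-isomorphism-complete (Th. 22) |

*Table 1. Results. There is at least one opponent, and the lower bounds assume at least two team members.*

In distributed synthesis, a team of agents with partial views must enforce a goal against opponents. DEL games [15, 16] describe such problems in two parts. An epistemic model says what the agents know at the start, and an action model says what they can do. Maubert, Murano, Pinchinat, Schwarzentruber and Stranieri [15] solve these games for LTLK goals when actions are public, and when actions are propositional and information is hierarchical. They allow several initial worlds, so that the team can be required to know that its strategy wins.

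To handle public actions, they identify epistemic models up to isomorphism, and a footnote mentions that a looser notion could be considered. The usual choice in DEL, and in epistemic planning [8], is bisimilarity. This suggests a question: *which features of the initial model can the winner of a DEL game depend on?*

Bisimilarity forgets too much. Suppose that $a$ and $b$ each know one bit, and that the only proposition $p$ says that the bits differ. The contraction of this model has two worlds, which neither agent distinguishes. Let $a$ send one public bit, after which $b$ must guess $p$. With all worlds initial, the team wins from the model and loses from the contraction. Example 6 shows that preserving distributed knowledge and the sizes of the team's information sets does not repair this.

We give exact answers, listed in Table 1. Our main results concern public actions. A public move by a team member splits the remaining initial worlds along her information sets. We show that one model is at least as good as another, for all public rules, exactly when it can imitate every sequence of such splits. A single action model suffices to test this. It consists of announcements of $\top$ that choose the next player, so the result extends to public announcements when turns need not be round-robin.

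We then prove that it is PSPACE-complete to decide whether a model can be replaced by its contraction in all games with public actions. Hence, unless NP = PSPACE, this property has no short, efficiently checkable witness such as a bisimulation or a homomorphism. For unrestricted actions the same question is NP-complete. Thus restricting to public actions makes synthesis decidable, but raises the complexity of comparing initial models.

**Related work.** Berwanger, Kaiser and Puchala [4] showed that homomorphically equivalent epistemic models can be identified in coordination games with observable goals, and [5] uses retractions for unobservable goals. Limits of bisimulation for distributed tasks appear in [12], and its failure to preserve distributed knowledge is well known [21]. Comparing information by quantifying over all decision problems goes back to Blackwell [7]. It was extended to probabilistic games of common interest in [13], and economists know that types with equal belief hierarchies can behave differently [11]. Theorem 7 adapts these ideas to DEL games and serves as our baseline.

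The closest relative of splitting simulation is the alternating bisimulation of Belardinelli, Dima, Malvone and Ţiplea [3], which extends [1] by matching uniform choices on common-knowledge neighbourhoods. It compares two complete arenas, and its existence is undecidable. We compare two initial models under all rules at once. To our knowledge, neither the resulting relation for public actions nor its complexity has been studied. Our examples use the boxes of Popescu and Rohrlich [20] and van Dam's observation that such correlations trivialise communication [10]. One of our gadgets is a three-valued version of their box.

**Plan.** Section 2 recalls DEL games and Section 3 defines the comparison problem. Sections 4 and 5 treat propositional and public actions. Section 6 proves PSPACE-completeness, and Section 7 treats the informed semantics.

## 2 Preliminaries

Fix a countably infinite set of propositions and a finite set of agents, partitioned into a *team* $Ag_\exists$ and its *opponents* $Ag_\forall$. Both are non-empty, and $o$ denotes a fixed opponent.

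### 2.1 Epistemic models and action models

An *epistemic model* $M$ has a finite non-empty set $W$ of worlds, an equivalence relation $\sim_c$ for each agent $c$, and a finite set of true propositions at each world. Agent $c$ is *blind* if $\sim_c$ is total. *Epistemic formulas* are built from propositions with Boolean connectives and knowledge operators $K_c$.

A *bisimulation* is a relation $Z$ between worlds with equal valuations such that, if $wZw'$, every $v\sim_c w$ is related to some $v'\sim_c w'$, and conversely. The *contraction* of a model is its quotient by bisimilarity. We use the following standard facts about finite models [6, 19].

- Bisimilarity is computable in polynomial time.
- Bisimilar worlds satisfy the same epistemic formulas, and each bisimilarity class of a model is defined in that model by an epistemic formula.
- Models related by a bisimulation that covers both of them have isomorphic contractions.

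An *action model* $A$ [2] has a finite set of actions and an equivalence relation on them for each agent. Each action has an epistemic precondition and propositional postconditions. The worlds of $M\otimes A$ are the pairs $(w,e)$ such that $w$ satisfies the precondition of $e$. Relations are taken componentwise, and valuations are updated by the postconditions.

An action model is *propositional* if its preconditions are. It is *public* if all its relations are the identity.

### 2.2 DEL games

We follow [15], except that we list the starting player with the rules. A variable $\mathit{turn}$ ranges over the agents, and every action assigns it a constant. We write $t_c$ for $\mathit{turn}=c$. A *public announcement* is a public action that changes nothing but $\mathit{turn}$.

**Definition 1.** A *situation* is a pair $S=(M,I)$, where $M$ is an epistemic model that does not mention $\mathit{turn}$ and $I$ is a non-empty set of *initial worlds*. *Rules* consist of a starting player, an action model $A$ and an LTLK goal $\varphi$.

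At the start, $\mathit{turn}$ is set to the starting player in every world. A *history* is a world $wu$ of some iterated product $M\otimes A^n$, where $w\in W$ and $u$ is a word of $n$ actions. So $wu\sim_c vu'$ holds when $w\sim_c v$ and the words $u,u'$ have equal length and are letterwise indistinguishable for $c$.

The rules are *admissible* for $S$ if they satisfy the hypotheses of [15]:

- actions that some agent confuses assign the same value to $\mathit{turn}$;
- some action is available at every history;
- the player to move has the same available actions at histories that she confuses.

A *play* is an infinite sequence $w\pi$ whose finite prefixes are histories. We write $\pi_{\le i}$ for the first $i$ actions. LTLK has the temporal operators next ($\bigcirc$) and until, and knowledge is interpreted by
$$w\pi,i\models K_c\psi\quad\text{iff}\quad v\rho,i\models\psi\ \text{ for all plays } v\rho \text{ with } v\rho_{\le i}\sim_c w\pi_{\le i}.$$
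Here $v\rho$ need not start in $I$ or follow any strategy. This is the *uninformed semantics* of [15], which we use until Section 7.

A *strategy* chooses an available action at each history where a team member moves. It must be *uniform*: she makes the same choice at histories that she confuses. By admissibility, every uniform choice of available actions on some of these histories extends to a strategy. An *outcome* is a play that starts in $I$ and follows the strategy. The team *wins* if, for some strategy, all outcomes satisfy $\varphi$ at time $0$.

## 3 Comparing initial situations

### 3.1 Dominance and types

**Definition 2.** Let $\mathcal C$ be a class of rules. A situation $S$ *dominates* $S'$ for $\mathcal C$ if, for all rules in $\mathcal C$ admissible for both, the team wins from $S$ whenever it wins from $S'$. The situations are *interchangeable* for $\mathcal C$ if each dominates the other.

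When comparing $S=(M,I)$ with $S'=(M',I')$, we may replace both models by their disjoint union, since this changes neither game. We do so until Section 7. The *type* $\mathrm{tp}(w)$ of a world is its bisimilarity class in this union. For a set $Y$ of worlds, let $\chi_Y$ be an epistemic formula true exactly at the worlds whose type is in $\mathrm{tp}(Y)$. For a set $T$ of types, let $Y|T$ be the set of worlds of $Y$ with type in $T$.

**Lemma 3.** *Let $w$ and $v$ have the same type. Under any rules, $wu$ is a history if and only if $vu$ is. Moreover, plays $w\pi$ and $v\pi$ satisfy the same LTLK formulas at every time.*

*Proof.* We prove the first claim by induction on $n=|u|$, together with the fact that the pairs $(wu,vu)$ with $\mathrm{tp}(w)=\mathrm{tp}(v)$ form a bisimulation of $M\otimes A^n$. Bisimilar histories agree on preconditions and postconditions, which gives the first claim and equality of valuations for $n+1$. If $w_1u_1\sim_c wu$, choose $v_1\sim_c v$ with the type of $w_1$. Then $v_1u_1$ is a history and $v_1u_1\sim_c vu$. The back condition is symmetric.

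The second claim follows by induction on formulas. In the case of $K_c$, a play $w_1\rho$ is matched with $v_1\rho$, for $v_1$ chosen as above. ∎

Types therefore determine which plays exist and which are winning. What they leave open is which choices are uniform.

**Definition 4.** A *homomorphism* between sets of worlds $X$ and $Y$ is a type-preserving map $h:X\to Y$ such that $w\sim_a v$ implies $h(w)\sim_a h(v)$ for every team member $a$.

### 3.2 Models whose contraction is a grid

Our examples and main lower bounds come from one construction. It uses two team members $a$ and $b$, and all other agents are blind.

**Definition 5.** A *puzzle* $\Pi$ has disjoint finite non-empty sets $R$ of *row questions* and $C$ of *column questions*. Each question has its own finite non-empty set of *answers*. Some pairs of a row answer and a column answer *conflict*, and the other pairs are *compatible*. We require that every answer be compatible with some answer to each question of the other kind. A *solution* chooses one answer per question, without conflicts.

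The worlds of the model $M_\Pi$ are the compatible pairs. Agent $a$ observes the row answer, agent $b$ observes the column answer, and the valuation records only the two questions. The *grid* $G_\Pi$ has worlds $R\times C$. There $a$ observes the row question, $b$ observes the column question, and the valuation records both. All worlds are initial in both models.

The requirement in Definition 5 makes the projection $M_\Pi\to G_\Pi$ a surjective bisimulation. The worlds of $G_\Pi$ have distinct valuations, so $G_\Pi$ is the contraction of $M_\Pi$. The projection is also a homomorphism. A homomorphism in the other direction is the same thing as a solution of $\Pi$.

**Example 6.** Let $R$ and $C$ be copies of $\{1,\dots,n\}$, with $n\ge3$. Answers are bits. Answer $\alpha$ to $r$ is compatible with answer $\beta$ to $c$ when $\alpha\oplus\beta$ is the truth value of $r=c$. The projection maps each information set of $a$ and $b$ bijectively onto an information set. In both models, the two observations together determine the world.

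Let $a$ publicly choose one of $n-1$ messages, after which $b$ must publicly say whether $r=c$. In $M_\Pi$ the team wins, with $a$ sending $\alpha$. In $G_\Pi$, two rows $r\ne r'$ receive the same message, so $b$ errs at $(r,r)$ or at $(r',r)$.

## 4 Comparison under propositional actions

When team members can hide their moves from each other, a game can ask each of them separately to name an information set of the other model.

**Theorem 7.** *The following are equivalent.*

1. *$(M,I)$ dominates $(M',I')$ for all rules.*
2. *It does so for rules with propositional actions.*
3. *There is a homomorphism from $I$ to $I'$.*

*Proof.* Clearly (1) implies (2).

Assume (3). Let $h$ be the homomorphism and let $\sigma'$ win from $I'$. Put $\sigma(wu)=\sigma'(h(w)u)$ for $w\in I$. These actions are available by Lemma 3. The choice is uniform because $wu\sim_a vu'$ implies $h(w)u\sim_a h(v)u'$. If $w\pi$ is an outcome of $\sigma$, then $h(w)\pi$ is an outcome of $\sigma'$, so $w\pi$ satisfies the goal by Lemma 3. This proves (1).

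Assume (2). List the team as $a_1,\dots,a_k$, put $a_{k+1}=o$, and let $a_1$ start. For each $i\le k$ and each $\sim_{a_i}$-class $D$ of $M'$, introduce an action $e_{i,D}$ with precondition $t_{a_i}$. It makes a fresh proposition $g_{i,D}$ true and gives the turn to $a_{i+1}$. All agents other than $a_i$ confuse the actions with index $i$, and no other distinct actions are confused. One further action, with precondition $t_o$, changes nothing. The goal is
$$\bigvee_{w'\in I'}\Big(\chi_{\{w'\}}\wedge\bigcirc^k\bigwedge_{i\le k} g_{i,[w']_{a_i}}\Big),$$
where $[w']_{a_i}$ is the $\sim_{a_i}$-class of $w'$. These rules are propositional and admissible.

The team wins from $I'$ by naming its actual classes, so it also has a winning strategy from $I$. For $w\in I$, let $h(w)$ be a world $w'$ whose disjunct holds on the outcome from $w$. Then $h$ preserves types. If $w\sim_{a_i}v$, then $a_i$ confuses the histories from $w$ and $v$ at which she moves. She therefore names the same class in both, and this class contains $h(w)$ and $h(v)$. This proves (3). ∎

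**Theorem 8.** *Suppose $|Ag_\exists|\ge2$. For propositional actions, and for arbitrary actions, dominance and interchangeability are NP-complete. Hardness holds between a model and its contraction, with all worlds initial.*

*Proof.* For membership, compute the types and guess the homomorphisms.

For hardness, take a graph. Each vertex gives a row question and a column question, with three colours as answers. Different colours for the same vertex conflict, and so do equal colours for adjacent vertices. This is a puzzle $\Pi$, and it has a solution exactly when the graph is 3-colourable. By Theorem 7, $M_\Pi$ always dominates $G_\Pi$, and the converse holds exactly when $\Pi$ has a solution. ∎

## 5 Comparison under public actions

The test of Section 4 fails for public actions, because later speakers can adapt their answers to earlier ones. A weaker relation takes the place of homomorphisms.

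### 5.1 Splitting simulations

An *$a$-split* of a set of worlds is a partition into possibly empty parts that never separates two $\sim_a$-related worlds. A split into two parts is *proper* if both are non-empty.

**Definition 9.** A *splitting simulation* is a relation $\mathcal Z$ between sets of worlds such that $X\mathcal ZY$ implies:

- **(S1)** $\mathrm{tp}(X)\subseteq\mathrm{tp}(Y)$;
- **(S2)** for every team member $a$ and every $a$-split $(Y_0,Y_1)$ of $Y$, there is an $a$-split $(X_0,X_1)$ of $X$ with $X_0\mathcal ZY_0$ and $X_1\mathcal ZY_1$.

The union of all splitting simulations is again one. We denote it by $\preceq$.

**Lemma 10.**

1. *If there is a homomorphism from $X$ to $Y$, then $X\preceq Y$.*
2. *Condition (S2) holds for $\preceq$ with any finite number of parts.*
3. *If $X\preceq Y$ and $X'\subseteq X|T$, then $X'\preceq Y|T$.*
4. *$X\preceq Y$ holds if and only if (S1) holds and every proper split of $Y$ can be matched as in (S2), with $\preceq$ for $\mathcal Z$.*

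*Proof.* (1) The pairs related by a homomorphism form a splitting simulation, since a split can be matched by its preimage.

(2) Split off one part at a time.

(3) The pairs $(X',Y|T)$ of this form satisfy (S1). An $a$-split of $Y|T$ extends to an $a$-split of $Y$. Match the extension in $X$ and intersect the parts with $X'$. The resulting pairs have the same form, so (S2) holds.

(4) An improper split $(Y,\emptyset)$ is matched by $(X,\emptyset)$. Under the stated condition, adding $(X,Y)$ to $\preceq$ therefore gives a splitting simulation. The other direction is immediate. ∎

### 5.2 The characterisation

**Proposition 11.** *If $I\preceq I'$, then $(M,I)$ dominates $(M',I')$ for public actions.*

*Proof.* Let $\sigma'$ win from $I'$. For a word $u$ of actions, let $Y_u$ be the set of $w'\in I'$ such that $w'u$ is a history following $\sigma'$. We construct sets $X_u\preceq Y_u$ and a strategy $\sigma$, starting from $X_\varepsilon=I$. The player who moves after $u$ depends only on $u$.

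Suppose that an opponent moves. By Lemma 3, for each action $e$ we have $Y_{ue}=Y_u|T$, where $T$ is the set of types from which $ue$ is executable. Put $X_{ue}=X_u|T$. Then $X_{ue}\preceq Y_{ue}$ by Lemma 10(3).

Suppose that a team member $a$ moves. By uniformity, the sets $Y_{ue}$ form an $a$-split of $Y_u$. Choose a matching $a$-split $(X_{ue})_e$ of $X_u$ by Lemma 10(2), and put $\sigma(wu)=e$ for $w\in X_{ue}$. This action is available by (S1) and Lemma 3.

Since actions are public, $wu\sim_a vu'$ implies $u=u'$ and $w\sim_a v$. Our choices are therefore uniform and extend to a strategy.

Let $w\pi$ be an outcome of $\sigma$. By induction, $w\in X_u$ for every prefix $u$ of $\pi$. By (S1), the finite sets $Y_u|\{\mathrm{tp}(w)\}$ are non-empty. They decrease along $\pi$, so they have a common element $w'$. Then $w'\pi$ is an outcome of $\sigma'$, and $w\pi$ satisfies the goal by Lemma 3. ∎

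For the converse we use *passing rules*. The opponent $o$ starts. For each agent $c$ there is one public announcement, with precondition $\top$, that gives the turn to $c$. Only the goal varies. Passing rules are propositional and are admissible for every situation. In the next statement, the team wins vacuously from the empty set.

**Proposition 12.** *For every set $Y$ of worlds there is a goal $\Phi_Y$ such that, for every set $X$ of worlds, the team wins the passing rules with goal $\Phi_Y$ from $X$ if and only if $X\preceq Y$.*

*Proof.* We use induction on $|Y|$. List as $(a_j,Y_j^0,Y_j^1)$, for $1\le j\le N$, all team members together with their proper splits of $Y$. The opponent requests split $j$ by keeping the turn and then handing it to $a_j$ at time $j$. Agent $a_j$ replies $0$ by returning it at once, and $1$ by keeping it for one more step. Formally, put
$$\mathit{ask}_j=\bigwedge_{0\le i<j}\bigcirc^i t_o\wedge\bigcirc^j t_{a_j},$$
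$$\Phi_Y=t_o\wedge\chi_Y\wedge\bigwedge_{j=1}^N\Big(\mathit{ask}_j\to\bigcirc^{j+1}\big(\Phi_{Y_j^0}\vee(t_{a_j}\wedge\bigcirc\Phi_{Y_j^1})\big)\Big).$$
The formulas $\mathit{ask}_j$ are mutually exclusive. After any word $u$ that gives the turn to $o$, the histories $wu$ form a copy of the initial model, unrelated to all other histories. The game from there is thus a copy of the whole game.

Suppose $X\preceq Y$. Then $\chi_Y$ holds throughout $X$. For each $j$, choose a matching split $(X_j^0,X_j^1)$. On request $j$, agent $a_j$ replies $\beta$ in the worlds of $X_j^\beta$. The team then follows a strategy that wins $\Phi_{Y_j^\beta}$ from $X_j^\beta$, which exists by induction. This is uniform, because $(X_j^0,X_j^1)$ is an $a_j$-split and the request and reply are public. It wins $\Phi_Y$.

Conversely, let $\sigma$ win $\Phi_Y$ from $X$. The conjunct $\chi_Y$ gives (S1). Let the opponent make request $j$. Let $X^0$ be the set of worlds of $X$ in which $a_j$ then passes to $o$, and let $X^1=X\setminus X^0$. This is an $a_j$-split by uniformity.

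From $X^0$, the second disjunct fails at time $j+1$, so the continuation of $\sigma$ wins $\Phi_{Y_j^0}$. From $X^1$, the first disjunct fails, since it implies $t_o$. So in all worlds of $X^1$ agent $a_j$ passes to herself and then to $o$, and the continuation wins $\Phi_{Y_j^1}$. By induction $X^\beta\preceq Y_j^\beta$ for both $\beta$. Lemma 10(4) gives $X\preceq Y$. ∎

**Theorem 13.** *The following are equivalent.*

1. *$(M,I)$ dominates $(M',I')$ for public actions.*
2. *It does so for public announcements, with no restriction on the order of turns.*
3. *It does so for passing rules.*
4. *$I\preceq I'$.*

*Proof.* Clearly (1) implies (2), which implies (3). Since $I'\preceq I'$, the team wins $\Phi_{I'}$ from $I'$. Under (3) it also wins from $I$, so (4) holds by Proposition 12. Finally, (4) implies (1) by Proposition 11. ∎

In particular, two situations with one initial world each are interchangeable exactly when these worlds are bisimilar. By Theorem 7, the same holds for arbitrary actions.

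### 5.3 Hierarchical information

**Theorem 14.** *Suppose that the team can be ordered so that ${\sim_{a_1}}\subseteq\dots\subseteq{\sim_{a_k}}$ in both $M$ and $M'$. For every class of rules containing the passing rules, $(M,I)$ dominates $(M',I')$ if and only if there is a homomorphism from $I$ to $I'$. This is decidable in polynomial time. If all worlds are initial, it holds if and only if every type of $M$ occurs in $M'$.*

The hierarchical propositional rules of [15] form such a class.

*Proof.* For $i\le k$, a *block of level $i$* of $I$ is a class of $\sim_{a_i}$ restricted to $I$. The set $I$ itself is the block of level $k+1$. Define blocks of $I'$ likewise. For blocks $X$ of $I$ and $Y$ of $I'$ of equal level, define $X\sqsubseteq Y$ as follows:

- at level $1$, it means $\mathrm{tp}(X)\subseteq\mathrm{tp}(Y)$;
- at level $i+1$, it means that each block of level $i$ in $X$ is $\sqsubseteq$ some block of level $i$ in $Y$.

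This relation is computable in polynomial time.

By induction on the level, $X\preceq Y$ implies $X\sqsubseteq Y$. Level $1$ is (S1). At level $i+1$, split $Y$ into its blocks of level $i$ and match this $a_i$-split in $X$. Each block of level $i$ in $X$ lies within one part, so Lemma 10(3), with $T$ the set of all types, lets us apply the induction hypothesis.

Again by induction, $X\sqsubseteq Y$ yields a homomorphism. At level $1$, any type-preserving map is one. At level $i+1$, take the union of the homomorphisms on the blocks. For $j\le i$, worlds related by $\sim_{a_j}$ lie in the same block. For $j>i$, all worlds of $Y$ are related by $\sim_{a_j}$.

Theorems 7 and 13 now give the first two claims. If all worlds are initial, the forth condition of bisimulation shows, by induction on $i\le k$, that the level-$i$ blocks of two worlds of equal type are related by $\sqsubseteq$. The last claim follows. ∎

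## 6 The complexity of comparison under public actions

**Theorem 15.** *Suppose $|Ag_\exists|\ge2$. For public actions, and for public announcements with no restriction on the order of turns, dominance and interchangeability are PSPACE-complete. Hardness holds between a model and its contraction, with all worlds initial, even when the contraction is a grid.*

For membership, Lemma 10(4) gives an alternating procedure for $X\preceq Y$. It checks (S1), and then accepts if $Y$ has no proper split. Otherwise it universally chooses a team member and a proper split of $Y$, existentially chooses a split of $X$, and universally chooses the pair of parts with which to continue. The set $Y$ shrinks in each round, so the procedure runs in alternating polynomial time, which equals PSPACE [9].

For hardness we encode a quantified Boolean formula in a puzzle. The construction rests on two ideas.

1. Each variable has a gadget, and a suitable split fixes its value. For a universal variable, the split of $Y$ determines the value. For an existential variable, the matching split of $X$ does.
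2. Splits may come in any order and may affect many gadgets at once. Later questions therefore get extra answers that let them *wait* for an undecided universal variable. These make premature splits harmless.

### 6.1 Splitting a puzzle

A *position* of a puzzle consists of a set of *live* questions and a set of *live* answers. Let $X$ be the set of worlds of $G_\Pi$ with two live questions, and $Y$ the set of worlds of $M_\Pi$ with two live answers. The position is:

- *safe* if $X\preceq Y$;
- *consistent* if every live row question and every live column question have compatible live answers;
- *solvable* if all live questions can be given live answers without conflicts.

A *challenge* selects one kind, rows or columns, and colours the live answers of that kind with $0$ and $1$. A *reply* colours the live questions of that kind. For each colour there is then a *successor*, obtained by deleting the questions and answers of the other colour. The other kind is left unchanged.

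**Lemma 16.**

1. *A safe position is consistent, and every challenge has a reply with two safe successors.*
2. *Let $\mathcal P$ be a set of consistent positions. Suppose that every challenge to a member of $\mathcal P$ has a reply whose successors are each solvable or in $\mathcal P$. Then all members of $\mathcal P$ are safe.*
3. *(Pruning.) In a safe position, suppose that an answer $u$ conflicts with every live answer to some live question $q$ of the other kind. Then deleting $u$ leaves a safe position.*

*Proof.* Consistency is (S1). The $a$-splits of $Y$ and of $X$ are exactly those induced by colourings of row answers and of row questions, respectively. The same holds for $b$ and columns, and blind agents have no proper splits. Solvable positions are safe by Lemma 10(1). This proves (1) and (2).

For (3), colour $u$ with $1$ and all other answers of its kind with $0$. A question coloured $1$ would violate consistency with $q$. So the reply given by (1) colours every question $0$, and the successor of colour $0$ is the required position. ∎

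The *full* position has everything live. By Theorem 13, it is safe exactly when $G_\Pi$ dominates $M_\Pi$ for public actions. Since $M_\Pi$ always dominates $G_\Pi$, this is also the condition for interchangeability.

**Example 17.** Let $R$ and $C$ be copies of $\{0,1\}$, and let answers be bits. Answers $\alpha$ to $r$ and $\beta$ to $c$ are compatible when $\alpha\oplus\beta=rc$. Summing the four equations shows that there is no solution.

A challenge to the full position that uses both colours gives different colours to some answer to one question and some answer to the other. Colour the two questions accordingly. Each successor has a single live question of that kind, and is solvable. A challenge with one colour is met by using that colour. So $M_\Pi$ and $G_\Pi$ are interchangeable for public actions, but not for propositional actions.

### 6.2 The reduction

Let $\Psi=Q_1z_1\dots Q_nz_n\,\psi$, where $n\ge1$ and $\psi$ is in conjunctive normal form. Deciding its truth is PSPACE-hard [22]. We may assume that each clause mentions at least two variables, since a clause $D$ can be replaced by $(D\vee z)\wedge(D\vee\neg z)$ with $z$ fresh. We write $(i,\beta)$ for the literal that is true when $z_i=\beta$.

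For each $i$ the puzzle has a *gadget $i$*, whose questions have *proper* answers subject to equations.

- If $z_i$ is existential, there are row questions $x_i,x_i'$ and a column question $y_i$. Their proper answers are $0$ and $1$, and the equations are
$$x_i=y_i,\qquad x_i'=y_i.$$
- If $z_i$ is universal, there are row questions $x_i,x_i'$ and column questions $y_i,y_i'$. Their proper answers are $0,1,2$, and the equations, modulo $3$, are
$$x_i=y_i,\qquad x_i'=y_i,\qquad x_i=y_i',\qquad x_i'=y_i'+1.$$

Each clause is a row question, with its literals as answers. In addition, for every universal $z_k$, each clause and each question of a gadget $j>k$ has its own answer $\mathit{wait}_k$. The conflicts are exactly the following.

- **(C1)** Proper answers in the same gadget conflict if they violate an equation.
- **(C2)** A literal $(i,\beta)$ conflicts with the answer $1-\beta$ to $y_i$.
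- **(C3)** A row answer $\mathit{wait}_k$ conflicts with the answers $0$ and $1$ to $y_k$. A column answer $\mathit{wait}_k$ conflicts with the answers $0$ and $1$ to $x_k$.

We check the requirement of Definition 5, for an answer $u$ and a question $q$ of the other kind. Suppose first that $q$ is in a gadget. If $u$ is proper, solve the equation between their questions, or take any proper answer if there is none. If $u=(i,\beta)$, take $\beta$. If $u=\mathit{wait}_k$, take $2$ when $q$ is in gadget $k$, and any proper answer otherwise. If instead $q$ is a clause, then $u$ conflicts with literals of at most one variable, and $q$ has a literal on another.

The models $M_\Pi$ and $G_\Pi$ are computable in polynomial time. It remains to show that the full position is safe exactly when $\Psi$ is true. For $\alpha\in\{0,1\}^{i-1}$, let $\Psi[\alpha]$ be the formula obtained by fixing the first $i-1$ variables to $\alpha$.

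**Lemma 18.** *If the full position is safe, then $\Psi$ is true.*

*Proof.* For $\alpha\in\{0,1\}^{i-1}$, call a position *$\alpha$-reduced* if:

- all clauses and all questions of gadgets $j\ge i$ are live;
- no answer $\mathit{wait}_k$ with $k<i$ is live;
- for $j<i$, the question $y_j$ is live and has no live answer other than $\alpha_j$.

We show by downward induction on $i$ that $\Psi[\alpha]$ is true whenever some $\alpha$-reduced position is safe. The case $i=1$ gives the lemma.

Let $i=n+1$. By (C2), we can prune every literal that $\alpha$ falsifies. By consistency, every clause retains an answer, which must be a true literal.

Now let $i\le n$. All live answers in gadget $i$ are proper. The challenges below give colour $1$ only to answers to $x_i$ and $x_i'$. By consistency, a reply with safe successors gives colour $0$ to all other live row questions.

*Existential case.* Give colour $1$ to the answer $0$ to $x_i$ and to the answer $1$ to $x_i'$. If the reply gave both questions the same colour, they would be confined to different values in that successor. We could then prune both answers to $y_i$, contradicting consistency. So one of them survives in the successor of colour $0$, with a single answer $\beta$. Pruning the other answer to $y_i$ gives a safe $\alpha\beta$-reduced position. By induction $\Psi[\alpha\beta]$ is true, and hence so is $\Psi[\alpha]$.

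*Universal case.* Fix any $\beta\in\{0,1\}$. Give colour $1$ to all live answers to $x_i$ and $x_i'$, except the answer $\beta$ to $x_i$. The reply must give $x_i'$ colour $1$.

Suppose it also gives $x_i$ colour $1$. In that successor the answer $x_i=\beta$ is missing, so we can prune in turn
$$y_i=\beta,\qquad x_i'=\beta,\qquad y_i'=\beta-1,\qquad x_i=\beta-1.$$
Repeating this with $\beta-1$ removes the last answer to $x_i$, contradicting consistency.

So $x_i$ survives in the successor of colour $0$, with the single answer $\beta$. Prune the other answers to $y_i$, and then prune all answers $\mathit{wait}_i$ by (C3). The result is safe and $\alpha\beta$-reduced. Thus $\Psi[\alpha\beta]$ is true for both values of $\beta$. ∎

**Lemma 19.** *If $\Psi$ is true, then the full position is safe.*

*Proof.* Let $\alpha\in\{0,1\}^{i-1}$. An answer to a clause, or to a question of a gadget $j\ge i$, is *$\alpha$-protected* if it is proper, or is $\mathit{wait}_k$ with $k\ge i$, or is a literal that $\alpha$ does not falsify. A position is *good* if, for some $i\le n+1$ and some such $\alpha$:

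- **(G0)** $\Psi[\alpha]$ is true.
- **(G1)** Each gadget $j<i$ has a *local solution*: a conflict-free choice of live proper answers to its live questions in which $y_j$, if live, does not answer $1-\alpha_j$.
- **(G2)** Every $\alpha$-protected answer to a live question is live.

The full position is good, with $i=1$. We apply Lemma 16(2) to the good positions.

*Consistency.* Two live questions of opposite kinds in one gadget have compatible live proper answers, by (G1) or (G2). Proper answers in different gadgets never conflict. For a clause and a column question, extend $\alpha$ to an assignment $\gamma$ satisfying $\psi$. Answer the clause with a literal true under $\gamma$. Answer the column question, in gadget $j$, by its local solution if $j<i$ and by $\gamma_j$ otherwise. These answers are live and compatible.

Now consider a challenge. Call the coloured kind *active* and the other kind *passive*. A universal gadget is *intact* if all four of its questions are live. Let $k\ge i$ be least such that gadget $k$ is universal and intact and its six active proper answers have the same colour. Put $k=n+1$ if there is no such gadget.

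*Step 1: the gadgets before $k$.* For $j<i$, give each live active question the colour of its answer in the local solution. That solution then restricts to both successors.

For $j=i,\dots,k-1$ in order, we choose $\alpha_j$ and colour gadget $j$. By (G2), its live questions have all their proper answers.

- If $z_j$ is existential, choose $\alpha_j$ so that the formula stays true. Use the local solution in which every question answers $\alpha_j$, and colour as above.
- If gadget $j$ is universal and not intact, choose $\alpha_j$ arbitrarily. Its equations form a cycle of four bijections, and one question is missing. So there is a local solution with $y_j=2$, if $y_j$ is live. Colour as above.
- If gadget $j$ is universal and intact, its active proper answers use both colours. Its two active questions then have differently coloured proper answers $u$ and $u'$, at least one of which is $2$. Indeed, if the two answers $2$ have the same colour, take a proper answer of the other colour and pair it with the answer $2$ to the other question. Choose $\alpha_j$ with $\{u,u'\}\subseteq\{\alpha_j,2\}$, and give the two questions the colours of $u$ and $u'$.

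In the last case each successor keeps one active question of the gadget. Its chosen answer extends through the equations to the two passive questions. In the resulting local solution, $y_j$ is either absent or answers $u$ or $u'$, so it does not answer $1-\alpha_j$.

From now on $\alpha$ denotes the extended assignment, of length $k-1$. Condition (G0) holds for it, and (G1) holds in both successors. Extending the assignment has only reduced the set of protected answers.

If $k=n+1$, choose a true literal in each live clause. It is live by (G2). If rows are active, give the clause the colour of this literal. Together with the local solutions, these literals solve both successors, and we are done.

*Step 2: the remaining questions, when $k\le n$.* Say that the active proper answers of gadget $k$ have colour $0$, and give this colour to its active questions. Call the clauses and the questions of gadgets $j>k$ *late*. Give a live active late question colour $1$ if it has an $\alpha$-protected answer of colour $1$, and colour $0$ otherwise.

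In the successor of colour $0$, every live question keeps all its protected answers. This successor is therefore good.

The successor of colour $1$ contains no active question of gadget $k$. We solve it with the following live answers:

- the gadgets before $k$ use their local solutions;
- the passive questions of gadget $k$ answer $2$;
- each active late question uses a protected answer of colour $1$;
- each passive late question answers $\mathit{wait}_k$.

There is no conflict (C1): the gadgets before $k$ are solved, and in each other gadget only one kind uses proper answers.

There is no conflict (C2). A chosen literal on $z_j$ with $j<k$ is true under $\alpha$, so (G1) applies. A chosen literal on $z_j$ with $j\ge k$ occurs only when rows are active. Then $y_j$, if live, answers $2$ or $\mathit{wait}_k$.

There is no conflict (C3). A chosen passive answer $\mathit{wait}_k$ could conflict only with an answer to an active question of gadget $k$, and these questions are absent. A chosen active answer $\mathit{wait}_l$ has $l\ge k$, and the passive questions of gadget $l$ answer $2$ or $\mathit{wait}_k$.

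Thus one successor is good and the other is solvable. ∎

Lemmas 18 and 19 complete the proof of Theorem 15.

**Remark 20.** Under *subjective winning* [15], the initial worlds are those that some team member confuses with the actual world. If the team has a third member, she is blind in our models, so all worlds are initial. The lower bounds of Theorems 8 and 15 therefore hold for subjective winning when $|Ag_\exists|\ge3$.

## 7 Comparison under the informed semantics

In the *informed semantics* [14, 17], the agents know the team's strategy: $K_c$ ranges only over its outcomes. A goal can then refer to the replies that several team members would give to different requests. This makes public rules as discriminating as arbitrary ones.

In this section all worlds are initial, and each model is *connected* by the union of its relations.

A *team bisimulation* from $M$ to $M'$ is a bisimulation $Z$, defined on all worlds of $M$, such that for every team member $a$,
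$$wZw',\quad vZv',\quad w\sim_a v\qquad\text{imply}\qquad w'\sim_a v'.$$
Let $M^\sharp$ expand $M$ with one fresh proposition, a *name*, for each team member $a$ and each $\sim_a$-class. The name is true exactly on that class. The *reduct* of $M$ is the contraction of $M^\sharp$ with the names erased. If the team's observations jointly determine the world, then $M$ is its own reduct.

**Proposition 21.** *Let $M$ and $M'$ be connected, with all worlds initial. Under the informed semantics, and for every class of rules containing the passing rules, $M$ dominates $M'$ if and only if there is a team bisimulation from $M$ to $M'$.*

*Proof.* Let $Z$ be a team bisimulation and let $\sigma'$ win from $M'$. Put $\sigma(wu)=\sigma'(w'u)$ for any $w'$ with $wZw'$. The condition on $Z$ makes this well defined and uniform. For $wZw'$, the play $w\pi$ is an outcome of $\sigma$ exactly when $w'\pi$ is an outcome of $\sigma'$. The induction on formulas of Lemma 3 therefore applies to outcomes, with $Z$ in place of equality of types. Hence $\sigma$ wins.

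Conversely, suppose that $M$ dominates $M'$. For each team member $a$, number the $\sim_a$-classes of $M'$ from $1$, and let $n_{a,j}$ be the name of the $j$-th class. Under passing rules, consider
$$\nu_{a,j}=K_a\Big(\bigcirc t_a\to\Big(\bigwedge_{i=1}^{j}\bigcirc^i t_a\wedge\bigcirc^{j+1}t_o\Big)\Big).$$
For a fixed strategy $\sigma$, its truth at time $0$ depends only on the $\sim_a$-class of the initial world. Interpreting $n_{a,j}$ by $\nu_{a,j}$ thus defines an expansion $M^\sigma$ of $M$.

For an epistemic formula $\theta$, let $\theta^*$ result from replacing each $n_{a,j}$ by $\nu_{a,j}$. Every world starts an outcome. Hence an outcome from $w$ satisfies $\theta^*$ at time $0$ exactly when $M^\sigma,w\models\theta$.

There are finitely many expansions of $M$ by these names. Choose $\theta$ to define, in their disjoint union with $M'^\sharp$, the worlds bisimilar to a world of $M'^\sharp$.

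From $M'$, let each team member who receives the first pass hold the turn for $j$ steps and then return it to $o$, where $j$ is the number of her class. The expansion defined by this strategy is $M'^\sharp$, so the strategy wins $\theta^*$. By dominance, some $\sigma$ wins $\theta^*$ from $M$.

Let $Z$ be bisimilarity between $M^\sigma$ and $M'^\sharp$. It is defined on all of $M$. Worlds related by $\sim_a$ in $M^\sigma$ satisfy the same names $n_{a,j}$, so their images under $Z$ lie in one $\sim_a$-class. Thus $Z$ is a team bisimulation. ∎

**Theorem 22.** *Under the informed semantics, and for every class of rules containing the passing rules, two connected models with all worlds initial are interchangeable if and only if their reducts are isomorphic. If $|Ag_\exists|\ge2$, deciding this is polynomial-time equivalent to graph isomorphism.*

*Proof.* Suppose that the models are interchangeable, and let $Z$ be a team bisimulation from $M$ to $M'$. Since $M'$ is connected, $Z$ covers it. So for each team member $a$, the relation $Z$ induces a surjection from the $\sim_a$-classes of $M$ onto those of $M'$. There is also a surjection in the other direction, so the first is a bijection. Give corresponding classes the same name. Then $Z$ is a bisimulation covering both $M^\sharp$ and $M'^\sharp$, whose contractions are therefore isomorphic.

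Conversely, the names prevent the quotient map from a model to its reduct from merging distinct classes of a team member. This map and its converse relation are thus team bisimulations. Team bisimulations compose, so models with isomorphic reducts are interchangeable by Proposition 21.

Reducts are computable in polynomial time, and isomorphism of finite relational structures reduces to graph isomorphism [18]. For hardness, associate with a graph on vertex set $V$ the model with worlds $V\times V$. Agents $a$ and $b$ observe the two coordinates, and all others are blind. One proposition marks the diagonal and another marks the edges. This model is connected and is its own reduct. An isomorphism between two such models induces bijections on rows and on columns, and the diagonal forces them to agree. So the models are isomorphic exactly when the graphs are. ∎

## 8 Conclusion

We have characterised what DEL games can detect about their initial model. For two team members and connected models with all worlds initial, there are four successively coarser equivalences: isomorphism of reducts, homomorphic equivalence, mutual splitting simulation, and bisimilarity. They are all different. A puzzle without conflicts in which some question has two answers separates the first two, Example 17 separates the next two, and Example 6 separates the last two. The third equivalence is the one that governs public actions, and testing whether contraction respects it is PSPACE-complete.

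Our characteristic goals for public announcements use an opponent, the next operator, and the freedom to choose the next player. We have not determined the equivalence induced by public games without opponents, or by the round-robin announcement games of [15]. Another question is whether one can decide, for given public rules and with all worlds initial, if the team wins from some finite model bisimilar to a given one.
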